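# When Does Shapley Sampling Work for Submodular Data Selection, and Can Any Score Do Better?

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting training data by Shapley scores can fail badly even for monotone submodular valuations. We show that the picture changes when a method is judged by its worst case over a learning problem. Assume an exact oracle, and take any class of monotone submodular valuations, with values in $[0,1]$ and at most $n$ candidates, that is closed under deleting candidates. Let $R^\star(k)$ be the worst-case loss of the best $k$-subset relative to the full data. Sampling $K$ points in proportion to their Shapley scores loses at most $R^\star(k)+2k/K$ in expectation, with no curvature assumption. Replacing these scores by the marginals along *one* random permutation also gives loss at most $(1+\delta)R^\star(k)+2^{-K}$ at a budget $K=O(\delta^{-1}k\log(en/k))$, for $0<\delta\le1$.

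When every sub-pool has a lossless $k$-subset, the $k/K$ rate and the logarithmic threshold are optimal up to constants among non-adaptive methods with at most $e^{k/24}/4$ queries. On that class, lossless selection in $r$ rounds takes $\Theta(k\log^{(r)}(n/k))$ points, for fixed $r$, polynomially many queries, large $n/k$, and $k$ above a polylogarithmic threshold. We also characterize the semivalues that share the Shapley guarantee. Banzhaf and leave-one-out scores do not.

## 1 Introduction

Data valuation assigns a number to each training point, and these numbers are often used to decide which points to keep (Ghorbani & Zou, 2019). Much of the theory for this use is negative. Without structural assumptions, Shapley selection need not beat random selection (Wang et al., 2024). Symmetric scores waste budget on redundant points (Bai & Zhi, 2026). Our starting point is Anonymous (n.d.), who show that top-$k$ selection and sampling proportional to Shapley scores both have approximation ratio $O(1/k)$ on monotone submodular valuations. Bounded curvature restores a guarantee (Anonymous, n.d.; Chi et al., 2025), but one duplicated point of positive value already violates it.

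A better score cannot repair this on every instance. A constant-factor approximation to the best $k$-subset requires $\Omega(\log n/\log\log n)$ rounds of polynomially many queries (Balkanski & Singer, 2018; see also Balkanski et al., 2017), and a score uses one round.

A learning problem, however, is a family of instances: the learner is fixed and the pool of candidates varies. Hanneke et al. (2025) ask how well the best $k$-subset performs in the worst case over such a family. They study empirical risk minimizers evaluated on the pool itself. We ask whether a *black-box score* can reach the analogous benchmark for submodular valuations.

Our main result is that it can, for every such family that is closed under deleting candidates (Corollary 4.2). At the same budget, Shapley sampling retains a third of the fraction of value that an omniscient selector can guarantee. At a logarithmically larger budget, sampling from a single permutation nearly matches that selector's loss. The rule has no parameters and costs $n$ retrainings. Both statements extend, with worse constants, to weakly submodular valuations. The second fails for exact Shapley scores, so accurate estimation can make selection worse.

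We then determine the limits of this approach. A semivalue has the Shapley guarantee exactly when it weights small coalitions as Shapley does, up to constants (Theorem 3.3). For valuations whose sub-pools all have lossless $k$-subsets, and under the query bounds in the abstract, no non-adaptive method improves our rates (Theorem 5.1). Each further round replaces the budget overhead by its logarithm, and this too is optimal (Theorem 5.2).

Competing with the worst sub-instance is an idea from hereditary discrepancy (Lovász et al., 1986; Bansal, 2010). Our upper bounds combine it with the classical inequality for marginal vectors (Edmonds, 1970; Shapley, 1971) and with backwards analysis (Seidel, 1993). For matroid rank, one permutation reduces to the prefix method for finding a basis (Karp et al., 1988). Our lower bounds use hidden layers of decreasing size, as Balkanski & Singer (2018) do. The added difficulty is that *every* sub-pool of a hard instance must remain compressible.

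## 2 Preliminaries and Problem Setup

Fix a learner, a test distribution, and a pool $[n]$ of candidates. The value $v(T)$ is the reduction in risk obtained by training on $T$. Throughout, $v$ is monotone, $v(\emptyset)=0$, and $V\triangleq v([n])>0$. The *regret* of $T$ is $V-v(T)$. A query returns $v(T)$ exactly, except in Proposition 4.4. An $r$-round method submits its queries in $r$ batches. Score-based methods are the one-round, or non-adaptive, methods (Anonymous, n.d., Proposition 2.3).

Write $\Delta(i\mid T)=v(T\cup\{i\})-v(T)$, which is zero for $i\in T$. For a vector $s$, write $s(W)=\sum_{i\in W}s_i$. Budgets $k$ and $K$ are positive integers, with $k\le n$.

**Definition 2.1 (Weak submodularity).** For $\alpha\in(0,1]$, $v$ is *$\alpha$-submodular* if $\Delta(i\mid A)\ge\alpha\,\Delta(i\mid B)$ whenever $A\subseteq B$ and $i\notin B$. Submodularity is the case $\alpha=1$.

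**Permutation scores.** For a permutation $\pi$, let $m_i^\pi=\Delta(i\mid P_i^\pi)$, where $P_i^\pi$ contains the predecessors of $i$. Computing $m^\pi$ takes $n$ non-adaptive queries. A *permutation score* is a convex combination of such vectors. Its entries are nonnegative and sum to $V$. The Shapley score is the uniform average, and every estimate of it that averages complete permutations is also a permutation score.

**Sampling by score.** Given $s\ge0$, draw independent standard exponential variables $\xi_i$. Let $T_K$ contain the $\min\{K,n\}$ points with the largest $s_i/\xi_i$, with ties broken at random. This is sampling proportional to $s$ without replacement (Efraimidis & Spirakis, 2006). One ranking serves all budgets.

### 2.1 Sub-pools as the Natural Benchmark

Let $\mathrm{OPT}_k(U)=\max\{v(T):T\subseteq U,\ |T|\le k\}$ and $\mathrm{OPT}_k=\mathrm{OPT}_k([n])$.

**Definition 2.2 (Hereditary regret).**
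$$h_k\triangleq\max_{U\subseteq[n]}\big(v(U)-\mathrm{OPT}_k(U)\big).$$

A class of valuations is *restriction-closed* if it contains the restriction of each member to each sub-pool. A learner and a family of test distributions generate such a class whenever pools are arbitrary. Submodular examples include nearest-neighbor coverage, facility location, and Bayesian information gain from conditionally independent observations. On a restriction-closed class,
$$R^\star(k)\triangleq\sup_v\,(V-\mathrm{OPT}_k)=\sup_v h_k. \tag{1}$$
Passing to hereditary regret therefore gives up nothing in the worst case.

**Remark 2.3 (When the benchmarks coincide).** For gross substitutes valuations, including weighted groups of duplicates, $h_k=V-\mathrm{OPT}_k$ on every instance. See Appendix A.

## 3 Even Without Bounded Curvature, Shapley Sampling Works

Our first theorem bounds the value of the sample in terms of what can be achieved in sub-pools.

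**Theorem 3.1 (Sampling competes with sub-pools).** *Let $v$ be monotone and $\alpha$-submodular, and sample $T_K$ by any permutation score.*

1. *Suppose $\mathrm{OPT}_k(U)\ge\beta v(U)-h$ for every $U$, where $0<\beta\le1$ and $h\ge0$. Then*
$$\mathbb E\,v(T_K)\ \ge\ \frac{\alpha^2K}{\alpha^2K+2k}\,\beta V-h.$$
*In particular, the expected regret is at most $h_k+2kV/(\alpha^2K)$.*
2. *For $0<\theta<1$, let $\mathrm{OPT}_k^\theta=\min\{\mathrm{OPT}_k(U):v(U)\ge(1-\theta)V\}$. Then*
$$\mathbb E\,v(T_K)\ \ge\ \big(1-e^{-\alpha^2\theta K/k}\big)\,\mathrm{OPT}_k^\theta.$$

*Both bounds also hold for $K$ draws with replacement.*

*Proof sketch.* Delete all points with a large marginal gain over the current sample. The remaining sub-pool has no good $k$-subset, so by hypothesis it has lost value. The score of a deleted set bounds the value lost. The next draw therefore has a good chance of being a useful point, although the scores were never updated. Appendix B gives the full proof. □

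Part 2 explains the known counterexamples. For submodular valuations, $k$ draws approximate $\mathrm{OPT}_k$ unless some deletion removes all good $k$-subsets while preserving almost all of $V$. In the sampling counterexamples of Anonymous (n.d.), the optimal clusters hold only an $O(1/k)$ share of $V$.

**Remark 3.2 (Fewer than $n$ retrainings).** To draw one point, pick a uniform level in $(0,V]$ and use binary search to find the first prefix whose value reaches it. Theorem 3.1 is thus attainable with $1+K\lceil\log_2n\rceil$ adaptive queries.

**Other semivalues.** A probability measure $\omega$ on $[0,1]$ defines the semivalue
$$s_i^\omega=\int\mathbb E\,\Delta(i\mid R_p)\,d\omega(p),$$
where $R_p$ contains each other point independently with probability $p$ (Dubey et al., 1981). The uniform measure gives the Shapley score.

**Theorem 3.3 (Which semivalues work).** *For sampling by $s^\omega$ on monotone submodular valuations over pools of all sizes, the following are equivalent.*

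1. *There are $c,C>0$ with $cp\le\omega([0,p])\le Cp$ for all $p\in(0,1]$.*
2. *For some $C'$, the expected regret is at most $h_k+C'kV/K$ for all $v,k,K$.*
3. *For some $K$, the supremum of the expected regret over valuations with $V=1$ and $h_2=0$ is less than $1/2$.*

*Proof sketch.* Under condition 1, every score is within constant factors of the Shapley score. Otherwise two equally valuable groups of duplicates can receive arbitrarily unequal total credit. See Appendix B. □

The criterion excludes leave-one-out and Banzhaf scores (Wang & Jia, 2023), whose measures are point masses. A Beta Shapley score (Kwon & Zou, 2022), with density proportional to $p^{b-1}(1-p)^{a-1}$, passes exactly when $b=1$.

## 4 Should the Scores Be Accurate? One Permutation Does Better

The term $k/K$ is slow when the best subsets have very small regret. A single permutation removes it at a logarithmic cost in budget.

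**Theorem 4.1 (One permutation).** *Let $v$ be monotone and $\alpha$-submodular. Sample $T_K$ by $m^\pi$ for one uniformly random $\pi$. For every $\delta>0$, if*
$$K\ \ge\ 2e\Big(1+\frac{2}{\alpha^3\delta}\Big)k\ln\frac{en}{k},$$
*then the expected regret is at most $(1+\delta)h_k+2^{-K}V$.*

*Proof sketch.* Draw with replacement until the error term in Theorem 3.1 is $\delta h_k$. The $j$th point of $\pi$ is a uniform member of its prefix, and its marginal is its leave-one-out score there. Outside a best $k$-subset of that prefix, these scores sum to at most $h_k/\alpha$. The number of *distinct* points drawn is therefore bounded by a harmonic sum. See Appendix C. □

Combining (1) with Theorems 3.1 and 4.1 gives the main conclusion.

**Corollary 4.2 (A score nearly matches the omniscient selector).** *Take any restriction-closed class of monotone submodular valuations with at most $n$ points and $V\le1$. Put $\beta^\star(k)=\inf_{v:V>0}\mathrm{OPT}_k/V$. The ranking obtained from one random permutation satisfies the following for every member and every $k\le n$.*

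1. $\mathbb E\,v(T_k)\ge\frac13\beta^\star(k)V$.
2. *For every $K$, the expected regret of $T_K$ is at most $R^\star(k)+2k/K$.*
3. *For $\delta>0$ and $K\ge2e(1+2/\delta)k\ln(en/k)$, it is at most $(1+\delta)R^\star(k)+2^{-K}$.*

**Remark 4.3 (Averaging loses the third guarantee).** Let $K\le n/2$. Take one point of value $\eta=1/(8K)$ and a separate group of $n-1$ duplicates of joint value $1-\eta$. Here $h_2=0$. Under exact Shapley scores, the singleton enters $T_K$ with probability at most $2K\eta/(1-\eta)<1/2$. The expected regret is thus at least $1/(16K)$. One permutation gives positive scores to just two points, and these have zero regret.

Plain top-$K$ selection from one permutation has a weaker guarantee. It depends only on *random* sub-pools and tolerates noise.

**Proposition 4.4 (Random sub-pools and noisy answers).** *Let $v$ be monotone and $\alpha$-submodular, and let each oracle answer have error at most $\sigma$. Let $\bar h(j)$ be the mean of $v(U)-\mathrm{OPT}_k(U)$ over uniform $j$-subsets $U$. If $2ek\ln(en/k)\le K\le n$, the $K$ largest observed marginals along one random permutation give expected regret at most*
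$$\frac1{\alpha^2}\sum_{j>k}\frac{\bar h(j)}j+\frac{4\sigma K}{\alpha}+2^{-K}V.$$

See Appendix C for the proof.

## 5 No Score Improves These Rates, but Each Extra Round Takes a Logarithm

Let $\mathcal C(n,k)$ contain the monotone submodular valuations on $n$ points with $V=1$ and $h_k=0$. On this class an omniscient selector has zero regret at budget $k$. One permutation has expected regret at most $2k/K$, and at most $2^{-K}$ once $K\ge6k\ln(en/k)$.

### 5.1 One round

**Theorem 5.1 (Optimality among all scores).** *Let $k$ be a multiple of $3$, and let*
$$k\le K\le\frac{k}{26}\log_2\frac nk.$$
*Every randomized non-adaptive method that makes at most $e^{k/24}/4$ queries and outputs at most $K$ points has expected regret at least $k/(52K)$ on some $v\in\mathcal C(n,k)$. This valuation is induced by a least-squares subspace learner.*

*Proof sketch.* Arrange the points in $\Theta(K/k)$ layers of geometrically decreasing size, with one task per layer. Rarer points can also solve the tasks of more common layers, except for one secret task, of which they solve only half. A query with enough rare points to expose the exception almost always contains enough common points to conceal it. The method must then spread its budget over all layers. See Appendix D. □

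The optimal one-round regret is therefore $\Theta(k/K)$ up to a budget of order $k\log(n/k)$. At a constant multiple of that budget it is exponentially small.

### 5.2 Several rounds

Write $\log_2^{(r)}$ for the $r$-fold iterated logarithm.

**Theorem 5.2 (Round hierarchy).** *Let $r\ge1$ and suppose $L\triangleq\log_2^{(r)}(n/k)\ge4$.*

1. *There is an $r$-round method with at most $rn$ queries that, on every $v\in\mathcal C(n,k)$, outputs a set of zero regret and expected size at most $kL$.*
2. *Let $Q\ge1$ and $k\ge6r(9\ln(nQ))^r$. Consider any randomized $r$-round method with at most $Q$ queries whose expected output size is at most $kL/(60r)$ throughout $\mathcal C(n,k)$. On some member, its expected regret is at least $(k^2\log_2n)^{-2r}$.*

*Proof sketch.* For the upper bound, repeatedly permute the surviving points and discard those with zero marginal. For the lower bound, we group points into a random hierarchy with $r$ levels. A masking operation hides each level until the preceding one has been learned. It preserves submodularity and the existence of small lossless subsets in every sub-pool. See Appendix E. □

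For $k=\lceil\sqrt n\rceil$ and polynomially many queries, it follows that lossless selection of $O(k)$ points in expectation takes $\Theta(\log^*n)$ rounds.

## 6 Discussion

Under diminishing returns, our results suggest a short procedure. Evaluate the prefixes of one random permutation, then sample by the resulting marginals. No separate deduplication is needed, because only the first copy of a point receives credit. The guarantees also apply above a fixed core whenever the residual valuation is monotone and $\alpha$-submodular.

There are two main restrictions. First, the benchmark involves sub-pools, and on a particular instance it can be much weaker than $\mathrm{OPT}_k$. Second, test accuracy often has no $\alpha>0$, as Anonymous (n.d.) show for threshold learning. Our last result shows that this assumption cannot simply be dropped.

**Proposition 6.1 (Complementarity defeats every score).** *Let $k\ge2$ and $n\ge2k-1$. For every randomized non-adaptive method with $Q$ queries and budget $K$, there is a monotone valuation with $V=1$ and $h_k=0$ on which its expected value is at most*
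$$Q\,2^{1-k}+\frac{kK}{n-k+1}.$$

*Proof.* Choose uniformly random disjoint sets $A,B$ of sizes $k-1$ and $k$. Put $v(S)=\mathbf 1\{A\subseteq S,\ S\cap B\ne\emptyset\}$, so that $h_k=0$. This differs from $v_0(S)=\mathbf 1\{A\subseteq S\}$ only when $S\cap(A\cup B)=A$. For fixed $S$, conditioning on $A\cup B$ bounds that probability by $\binom{2k-1}{k-1}^{-1}\le2^{1-k}$. The output on $v_0$ depends only on $A$ and the method's coins. It meets $B$ with probability at most $kK/(n-k+1)$. A union bound and averaging over $(A,B)$ finish the proof. □

It is an **open question** which weaker forms of diminishing returns still allow a score to match the omniscient selector.

## References

Anonymous. When do score-based data valuation methods work, and why? Manuscript under review, n.d.

Y. Bai and W. Zhi. When does data value reduce to class balance? A coverage view of per-point data valuation. arXiv:2610.34801, 2026.

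E. Balkanski, A. Rubinstein, and Y. Singer. The limitations of optimization from samples. *STOC*, 2017.

E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

N. Bansal. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.

H. Chi et al. Unifying and optimizing data values for selection via sequential-decision-making. arXiv preprint, 2025.

P. Dubey, A. Neyman, and R. J. Weber. Value theory without efficiency. *Mathematics of Operations Research*, 1981.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

P. Efraimidis and P. Spirakis. Weighted random sampling with a reservoir. *Information Processing Letters*, 2006.

S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 2003.

A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

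S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

R. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *JCSS*, 1988.

Y. Kwon and J. Zou. Beta Shapley: A unified and noise-reduced data valuation framework for machine learning. *AISTATS*, 2022.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

R. Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*, 1993.

L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1971.

J. T. Wang and R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.

J. T. Wang, T. Yang, J. Zou, Y. Kwon, and R. Jia. Rethinking Data Shapley for data selection tasks: Misleads and merits. *ICML*, 2024.

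## A Proofs for Section 2

We write $S+i$ and $S-i$ for adding and removing a point.

**Lemma A.1.** *Let $v$ be monotone and $\alpha$-submodular, and let $s$ be a permutation score. Then*
$$s(W)\ge\alpha\big(V-v([n]\setminus W)\big)\quad\text{for all }W, \tag{2}$$
$$v(G)\le v(T)+\alpha^{-1}\sum_{i\in G}\Delta(i\mid T)\quad\text{for all }G,T, \tag{3}$$
$$\sum_{i\in U\setminus G}\Delta(i\mid U-i)\le\alpha^{-1}\big(v(U)-v(G)\big)\quad\text{for all }G\subseteq U. \tag{4}$$

*Proof.* For (2), add the points of $W$ to its complement in the order $\pi$. When $i$ is added, the current set contains $P_i^\pi$, so the gain is at most $m_i^\pi/\alpha$. Sum over $i$ and average over $\pi$. For (3), add $G$ to $T$ one point at a time and use $v(G)\le v(G\cup T)$. For (4), add $U\setminus G$ to $G$ one point at a time. Point $i$ is added to a subset of $U-i$, so it gains at least $\alpha\Delta(i\mid U-i)$. □

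*Proof of Remark 2.3.* It suffices to show that $v(U)-\mathrm{OPT}_k(U)$ does not decrease when a point $i\notin U$ is added. Let $G$ attain $\mathrm{OPT}_k(U+i)$. The claim is immediate if $i\notin G$. Otherwise, the exchange characterization of gross substitutes (Fujishige & Yang, 2003) gives
$$v(G)+v(U)\le\max\Big\{v(G-i)+v(U+i),\ \max_{j\in U\setminus G}\big[v(G-i+j)+v(U+i-j)\big]\Big\}.$$
By monotonicity, the right side is at most $\mathrm{OPT}_k(U)+v(U+i)$. □

**Poisson clocks.** Give point $i$ an independent Poisson clock of rate $s_i$, first ringing at time $\xi_i/s_i$. The labels of successive rings are independent draws proportional to $s$, and they are independent of the ring times. The set $T_K$ contains the first $K$ labels. By monotonicity, lower bounds on the value of $K$ draws with replacement also hold for $T_K$.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

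Let $T$ be the current sample, and draw $I$ with $\Pr(I=i)=s_i/V$. For $\lambda\ge0$, put $U_\lambda=\{i:\Delta(i\mid T)\le\lambda\}$. By (3) and (2),
$$\mathrm{OPT}_k(U_\lambda)\le v(T)+\frac{k\lambda}{\alpha},\qquad \Pr\big(\Delta(I\mid T)>\lambda\big)\ge\alpha\,\frac{V-v(U_\lambda)}V. \tag{5}$$

**Part 1.** Let $g=(\beta V-h-v(T))_+$, and suppose $g>0$. The hypothesis and (5) give $\beta v(U_\lambda)\le v(T)+h+k\lambda/\alpha$. Hence
$$\Pr\big(\Delta(I\mid T)>\lambda\big)\ge\frac{\alpha g-k\lambda}{\beta V}.$$
The draw decreases $g$ by $\min\{\Delta(I\mid T),g\}$. Since $\alpha g/k\le g$, the expected decrease is at least
$$\int_0^{\alpha g/k}\frac{\alpha g-k\lambda}{\beta V}\,d\lambda=\gamma g^2,\qquad\gamma\triangleq\frac{\alpha^2}{2k\beta V}.$$

Let $a_t$ be the expectation of $g$ after $t$ draws. Jensen's inequality gives $a_{t+1}\le a_t-\gamma a_t^2$. Thus $1/a_{t+1}\ge1/a_t+\gamma$ as long as $a_{t+1}>0$. Since $a_0\le\beta V$,
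$$a_K\le\frac{2k\beta V}{2k+\alpha^2K}.$$
The expected value is at least $\beta V-h-a_K$, as claimed. Take $\beta=1$ and $h=h_k$ for the regret bound.

**Part 2.** Let $g=(\mathrm{OPT}_k^\theta-v(T))_+$. For $0\le\lambda<\alpha g/k$, (5) gives $\mathrm{OPT}_k(U_\lambda)<\mathrm{OPT}_k^\theta$, and therefore $v(U_\lambda)<(1-\theta)V$. The probability in (5) is then at least $\alpha\theta$. Each draw decreases $g$ by at least $\alpha^2\theta g/k$ in expectation. Iterating proves the bound. □

### B.2 Proof of Theorem 3.3

**1 implies 2.** The function $p\mapsto\mathbb E\Delta(i\mid R_p)$ is nonnegative, continuous, and nonincreasing. Its nonempty superlevel sets are intervals $[0,p]$. Integrating over levels shows that $s_i^\omega$ lies between $c$ and $C$ times the Shapley score. Each sampling probability is therefore at least $c/C$ times its Shapley counterpart. Section B.1 applies with $\gamma$ multiplied by $c/C$.

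**2 implies 3.** Take $k=2$ and $K>4C'$.

**3 implies 1.** Consider two groups of duplicates, each worth $1/2$ once represented. Then $h_2=0$. A group of size $m$ has total score $A(m)/2$, shared equally, where
$$A(m)=m\int(1-p)^{m-1}\,d\omega(p),\qquad A(1)=1.$$
Fix $K$. In each of the following cases, $T_K$ misses a group with probability approaching one along a sequence of sizes $m$.

- If $\omega$ is the point mass at $1$, use sizes $2$ and $m$. All scores vanish, and $T_K$ misses the pair.
- Otherwise $A$ is positive. If $\inf A=0$, use sizes $K$ and $m$ with $A(m)\to0$. All points of the first group ring before any point of the second.
- If $\sup A=\infty$, use sizes $1$ and $m$ with $A(m)\to\infty$. The singleton is selected with probability at most $K/(A(m)(1-K/m))$.

Condition 3 thus forces $0<a\le A(m)\le b<\infty$ for all $m$.

For $m=\lfloor1/p\rfloor\ge1/(2p)$, we have $A(m)\ge m\,\omega([0,p])/e$. Hence $\omega([0,p])\le Cp$ with $C=2eb$. Next, for $m\ge2$, Fubini's theorem gives
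$$\begin{aligned}A(m)&=\int_0^1m(m-1)(1-x)^{m-2}\,\omega([0,x])\,dx\\&\le m\,\omega([0,p])+C(1-p)^{m-1}\big(1+(m-1)p\big).\end{aligned}$$
Choose $M>0$ with $C(1+M)e^{-M}\le a/2$, and take $m=1+\lceil M/p\rceil$. Then $\omega([0,p])\ge a/(2m)\ge ap/(2M+4)$. □

## C Proofs for Section 4

**Lemma C.1.** *Let $b\ge k$. Suppose indicators $I_n,\dots,I_1$ are revealed in that order, and $I_j$ has conditional mean at most $\min\{1,b/j\}$. If $K\ge2eb\ln(en/k)$, then $\Pr(\sum_jI_j\ge K)\le2^{-K}$.*

*Proof.* Comparison with an integral gives $\mu\triangleq\sum_j\min\{1,b/j\}\le b\ln(en/k)$. Successive conditioning gives $\mathbb E(2e)^{\sum_jI_j}\le e^{2e\mu}\le e^K$. Apply Markov's inequality. □

For each $U$, fix a set $G(U)$ attaining $\mathrm{OPT}_k(U)$. Let $U_j=\{\pi(1),\dots,\pi(j)\}$. Once the positions after $j$ are revealed, $U_j$ is known and $\pi(j)$ is uniform in it.

*Proof of Theorem 4.1.* Fix $h>h_k$ and put $t=2k/(\alpha^2\delta h)$. Let $R$ contain the points whose clocks ring by time $t$. The number $N$ of rings is Poisson with mean $tV$, so $\mathbb E[1/(N+1)]\le1/(tV)$. Apply Theorem 3.1 conditionally on $\pi$ and $N$, noting that its first bound is trivial for $N=0$. This gives
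$$V-\mathbb Ev(R)\le h+\mathbb E\frac{2kV}{\alpha^2N+2k}\le h+\frac{2k}{\alpha^2t}=(1+\delta)h.$$

Now reveal the points of $\pi$ and their clocks in reverse order. By (4), the conditional probability that $\pi(j)\in R$ is at most
$$\frac1j\sum_{i\in U_j}\min\{1,t\Delta(i\mid U_j-i)\}\le\frac{k+th/\alpha}{j}=\frac kj\Big(1+\frac2{\alpha^3\delta}\Big).$$
Lemma C.1 gives $\Pr(|R|>K)\le2^{-K}$. When $|R|\le K$, we have $R\subseteq T_K$. The expected regret is therefore at most $(1+\delta)h+2^{-K}V$. Let $h\downarrow h_k$. □

*Proof of Proposition 4.4.* Let $H=\{\pi(j):\pi(j)\in G(U_j)\}$. Lemma C.1 with $b=k$ gives $\Pr(|H|>K)\le2^{-K}$. By (4),
$$\mathbb E\,m^\pi([n]\setminus H)\le\sum_{j>k}\frac{\bar h(j)}{\alpha j}.$$
Let $\widehat T$ be the selected set. If $|H|\le K$, compare $\widehat T$ with a $K$-set containing $H$. True marginals are nonnegative, and observed marginals have error at most $2\sigma$. Hence $m^\pi(\widehat T)\ge m^\pi(H)-4\sigma K$. By (2), the regret is then at most $(m^\pi([n]\setminus H)+4\sigma K)/\alpha$. Otherwise it is at most $V$. Take expectations. □

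## D Proof of Theorem 5.1

**Instance.** Put $c=k/3$ and $J=\lceil12K/k\rceil\le13K/k$. Choose uniformly random disjoint layers $X_1,\dots,X_J$ with $|X_j|=2c\,4^{J-j}$. They fit because their total size is at most $k4^J\le n$. The remaining points have no value. For a set $S$, write $x_j=|S\cap X_j|$ and $x_{>j}=\sum_{l>j}x_l$, and define
$$f_j(S)=\min\{2c,\ x_j+x_{>j}\},\qquad \tilde f_j(S)=\min\{2c,\ x_j+\min\{c,x_{>j}\}\}.$$
Choose $j^\star\in[J]$ uniformly and independently, and put
$$v_0=\frac1{2cJ}\sum_jf_j,\qquad v=\frac1{2cJ}\Big(\tilde f_{j^\star}+\sum_{j\ne j^\star}f_j\Big).$$
Sums and truncations preserve monotone submodularity, and $v([n])=1$.

**Compressibility.** Given $U$, keep its $2c$ points in the highest layers, or all its layered points if there are fewer. This preserves every $f_j$ and every $\min\{c,x_{>j}\}$. If $x_{>j^\star}(U)\le c$, then $\tilde f_{j^\star}=f_{j^\star}$ on subsets of $U$, and we are done. Otherwise, also keep $\min\{c,x_{j^\star}(U)\}$ points of $U\cap X_{j^\star}$, which preserves $\tilde f_{j^\star}$. At most $3c=k$ points are kept, so $v\in\mathcal C(n,k)$.

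**Indistinguishability.** We have $f_j(S)=\tilde f_j(S)$ unless $x_{>j}>c>x_j$. Fix $S$ and $j$, and condition on $m=x_j+x_{>j}$. Then $x_{>j}$ is hypergeometric with mean at most $m/4$. A discrepancy requires $m>c$ and $x_{>j}>m/2$. Hoeffding's (1963) inequality for sampling without replacement bounds its probability by $e^{-m/8}\le e^{-k/24}$.

Run the method on $v$ and on $v_0$ with the same coins. By a union bound, the runs agree with probability at least $3/4$. The output $T_0$ on $v_0$ is independent of $j^\star$, so $\mathbb E\,x_{j^\star}(T_0)\le K/J\le c/4$. Any set has regret at least $(c-x_{j^\star})/(2cJ)$. The expected regret is therefore at least
$$\frac{3c/4-c/4}{2cJ}=\frac1{4J}\ge\frac k{52K}.$$
Some instance attains this average.

**The learner.** Give each example $J$ views in $\mathbb R^{2c}$. For each view, fit the minimum-norm linear map that reconstructs the training vectors. This is the projection onto their span. With isotropic test vectors and normalized squared loss, the value is the sum of the $J$ ranks divided by $2cJ$.

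A point of layer $l$ has generic vectors in views $j\le l$ and zero vectors elsewhere. In view $j^\star$, points of higher layers are instead generic within one fixed $c$-dimensional subspace. Points outside the layers are zero. The ranks are then $f_j$ for $j\ne j^\star$ and $\tilde f_{j^\star}$. □

## E Proof of Theorem 5.2

### E.1 Upper bound

In each round, randomly permute the current set and retain the points with positive marginal. By (2), the value is unchanged. By (4) and $h_k=0$, position $j$ is retained with probability at most $\min\{1,k/j\}$. A set of size $m$ therefore leaves at most $k\psi(m/k)$ points in expectation, where $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\ln x$ otherwise.

The function $\psi$ is increasing and concave, and $\psi(x)\le\log_2x$ for $x\ge16$. Since $L\ge4$, all earlier iterated logarithms are at least $16$. Jensen's inequality and induction give expected size at most $kL$. □

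### E.2 A masking lemma

Call $F:2^N\to[0,1]$ *admissible* if it is monotone and submodular with $F(\emptyset)=0$ and $F(N)=1$.

**Lemma E.1.** *Let $F$ and $1-u$ be admissible. Suppose $u$ takes values in $\eta\mathbb Z$ for some $\eta>0$, and $u(\{i\})<1$ for every $i$. Define*
$$\overline S=\{i:u(S+i)=u(S)\},\qquad F'(S)=1-u(S)^2-\eta^2\big(F(\overline S)-F(S)\big).$$
*Then:*

1. *$F'$ is admissible.*
2. *$1-F'\ge\eta^2(1-F)$.*
3. *If $S\subseteq U$, $u(S)=u(U)$, and $F(S)=F(U)$, then $F'(S)=F'(U)$.*

*Proof.* Clearly $S\subseteq\overline S$. Submodularity gives $\overline S\subseteq\overline U$ for $S\subseteq U$. If also $u(S)=u(U)$, then each $i\in\overline U$ satisfies $u(S)\ge u(S+i)\ge u(U+i)=u(S)$. Thus $\overline S=\overline U$, which proves part 3.

If $u(S)>0$, then $1-F'(S)\ge\eta^2$. If $u(S)=0$, then $\overline S=N$ and $1-F'(S)=\eta^2(1-F(S))$. This proves part 2 and gives $F'(N)=1$. Also $F'(\emptyset)=0$, because $\overline\emptyset=\emptyset$.

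It remains to show that $G(S)=1-u(S)^2-\eta^2F(\overline S)$ is monotone and submodular, since $F'=G+\eta^2F$. Adding $i\in\overline S$ changes $G$ neither at $S$ nor at any superset. Adding $i\notin\overline S$ decreases $u^2$ by at least $\eta^2$ and increases $F(\overline S)$ by at most one. So $G$ is monotone.

For submodularity, only second differences in distinct $i,j\notin\overline S$ need checking. Put $x=u(S)$, $a=x-u(S+i)$, and $b=x-u(S+j)$, so that $\eta\le a,b\le x$. Submodularity gives $u(S+i+j)\ge(x-a-b)_+$. The second difference of $u^2$ is therefore at least
$$(x-a-b)_+^2-(x-a)^2-(x-b)^2+x^2=2ab-(a+b-x)_+^2\ge ab\ge\eta^2.$$
The second difference of the monotone function $S\mapsto F(\overline S)$ is at least $-1$. That of $G$ is thus nonpositive. □

### E.3 The instance

Put $B=\lfloor(k/(6r))^{1/r}\rfloor$ and $c=B^r$. Since $L\ge4$, we have $n\ge2^{r+2}$. The hypothesis on $k$ gives $B\ge8\ln(nQ)\ge2r$. Consequently
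$$k/(12r)\le c\le k/(6r).$$
Set $J_r=\lfloor L\rfloor$ and $J_{\rho-1}=2^{J_\rho}-1$. Use $cJ_0\le n$ points, and ignore the others in all queries.

**Hierarchy.** The points are the nodes of level $0$. For $1\le\rho\le r$, level $\rho$ has $B^{r-\rho}$ nodes of each *type* $j\in[J_\rho]$. A node of type $j$ has $B\,2^{J_\rho-j}$ children at level $\rho-1$. These numbers sum to $B^{r-\rho+1}J_{\rho-1}$, the size of that level. Let $\Pi_\rho$ be a uniformly random assignment of children with these sizes, independently for each $\rho$.

The *count* of a point under $S$ is its indicator in $S$. A node $g$ of level $\rho$ has count
$$y_g(S)=\min\Big\{B^\rho,\ \sum_{g'\text{ child of }g}y_{g'}(S)\Big\}.$$
Counts are monotone and submodular, with increments in $\{0,1\}$. Call $g$ *full* if $y_g=B^\rho$.

At level $\rho$, let $Y_j\le c$ be the total count of type $j$, and let $Z_j=\sum_{l>j}Y_l$. Define
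$$u_\rho(S)=\frac1{J_\rho}\sum_{j=1}^{J_\rho}\Big(1-\frac{Y_j}{c}\Big)\Big(1-\frac{Z_j}{4c}\Big)_+,\qquad \eta_\rho=\frac1{4c^2J_\rho}.$$
Products of nonnegative, nonincreasing supermodular functions retain these three properties. Hence $u_\rho$ satisfies the hypotheses of Lemma E.1.

Choose a secret level-$r$ node $g^\star$ uniformly and independently, and put $F_{r+1}=y_{g^\star}/c$. For $\rho=r,\dots,1$, obtain $F_\rho$ by applying Lemma E.1 to $u_\rho$, $\eta_\rho$, and $F_{\rho+1}$. The valuation is $v=F_1$.

**Compressibility.** Fix $U$ and $\rho$. Let $j$ be the largest type with $Z_j(U)\ge4c$, or $j=0$ if there is none. Then $j<J_\rho$ and $Z_j(U)\le c+Z_{j+1}(U)<5c$.

Because counts are submodular with unit increments, some $Z_j(U)$ points of $U$ reproduce the counts of all level-$\rho$ nodes of type greater than $j$. They reproduce $u_\rho(U)$, since the summands of types at most $j$ vanish. Take the union of these sets over $\rho$, and add at most $c$ points reproducing $y_{g^\star}(U)$. By monotonicity and Lemma E.1(3), the result has value $v(U)$. Its size is at most $5rc+c\le k$. Thus $v\in\mathcal C(n,k)$.

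### E.4 Each round reveals one level

Call $S$ *$\rho$-regular* if, at level $\rho$, every type satisfies $Y_j=c$ or $Z_j<4c$.

**Lemma E.2.** *If $S$ is $\rho$-regular, then $F_\rho(S)=1-u_\rho(S)^2$.*

*Proof.* First we show that, at any level $\ell$, the counts of $S$ determine the counts of its closure under $u_\ell$. Consider a nonfull node. If raising its count by one leaves $u_\ell$ unchanged, all points below it belong to the closure, and it becomes full. Otherwise, only points that leave its count unchanged belong to the closure. By submodularity, adding all of them leaves the count unchanged. Downward induction now shows that $F_{\rho+1}$ depends on a set only through its level-$\rho$ counts.

Let $S$ be $\rho$-regular. A point that raises a level-$\rho$ count of type $j$ finds $Y_j<c$, and hence $Z_j<4c$. It strictly decreases $u_\rho$, so it is outside $\overline S$. Thus $S$ and $\overline S$ have the same level-$\rho$ counts, and the correction term in $F_\rho$ vanishes. □

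**Lemma E.3.** *Fix $S$ and $\Pi_1,\dots,\Pi_{\rho-1}$. Then $S$ is $\rho$-regular with probability at least $1-ne^{-B/4}$.*

*Proof.* Let $X$ be the sum of a sample without replacement from numbers in $[0,b]$. The Chernoff bounds give
$$\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8b)},\qquad \Pr(X\ge2\mu)\le e^{-\mu/(3b)}\quad(\mu\ge\mathbb EX).$$
They apply without replacement by Hoeffding (1963, Theorem 4). Here the numbers are the fixed counts at level $\rho-1$, and $b=B^{\rho-1}$.

Let $\mu_j$ be the expected sum of the children's counts for one node of type $j$. Then $\mu_{j+1}=\mu_j/2$. If $\mu_j\ge2B^\rho$, each node of type $j$ fails to be full with probability at most $e^{-B/4}$. Otherwise, $Z_j$ is bounded by a sample sum of mean at most $B^{r-\rho}\mu_j<2c$. In that case $\Pr(Z_j\ge4c)\le e^{-2B/3}$. A union bound over at most $n$ events finishes the proof. □

### E.5 Completing the lower bound

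Consider an ideal run of the method. In round $\rho$, answer queries by the recursion for $F_1$, but with $F_\rho$ replaced by $1-u_\rho^2$. These answers depend only on $\Pi_1,\dots,\Pi_\rho$.

A query in round $\rho$ evaluates level $\rho$ on at most $2^{\rho-1}$ sets. Those sets depend only on the method's coins and on $\Pi_1,\dots,\Pi_{\rho-1}$. Let $\mathcal E$ be the event that, in every round $\rho$, all of them are $\rho$-regular. By Lemma E.3,
$$\Pr(\mathcal E^c)\le2^{r-1}Qne^{-B/4}\le\frac14.$$
On $\mathcal E$, Lemma E.2 shows that the real and ideal runs coincide.

The ideal output and the event $\mathcal E$ are jointly independent of $g^\star$. The counts of the $J_r$ top nodes sum to at most the size of a set. Since $J_r\ge4L/5$, the real output $T$ satisfies
$$\mathbb E\big[y_{g^\star}(T)\mathbf 1_{\mathcal E}\big]\le\frac{\mathbb E|T|}{J_r}\le\frac{kL}{60rJ_r}\le\frac c4.$$
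Hence $\mathbb E[1-F_{r+1}(T)]\ge3/4-1/4=1/2$. Apply Lemma E.1(2) at each level, using $c\le k/6$ and $J_\rho\le\log_2n$:
$$\mathbb E[1-v(T)]\ge\frac12\prod_{\rho=1}^r\eta_\rho^2\ge(k^2\log_2n)^{-2r}.$$
Some instance attains this average. □
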